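# On the Limits of Jury Selection with Nearly Identical Workers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *Jury Selection Problem* (JSP) asks for a set of crowd workers, within a budget, whose votes settle a yes/no question correctly with the highest probability. Zheng, Cheng, Maniu and Mo showed that solving it exactly is NP-hard. They also showed that a given jury can be evaluated efficiently up to a small error, and that hiring the most accurate workers is optimal when all costs are equal.

We determine how hard selection becomes just outside this easy case. Let all worker qualities lie in an arbitrarily short fixed interval inside $(1/2,1)$, and all costs in $[1,1+\delta]$ for any fixed $\delta>0$. Under the Exponential Time Hypothesis, finding a jury within additive error $\epsilon$ of the optimum then takes time $(1/\epsilon)^{\Omega(\log(1/\epsilon))}$, up to factors polynomial in the input size. The bound is tight, since rounding followed by enumeration attains it. For workers described by arbitrary $2\times2$ confusion matrices, we show that error $N^{-5}$ on a pool of $N$ workers is NP-hard to achieve, even with exactly equal costs.

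## 1. INTRODUCTION

A task provider with a limited budget has to decide whom to ask. Cao et al. [3] formalized this decision as JSP, with votes combined by majority. Zheng et al. [17] studied it under the optimal strategy, *Bayesian Voting* (BV). The objective is the *Jury Quality* (JQ), the probability that the combined answer is correct.

The results of [17] leave a gap. Exact JQ computation is NP-hard, but their bucket algorithm estimates JQ in time polynomial in the jury size and the inverse error. Exact selection is NP-hard too, and for general costs they give a heuristic without a guarantee. A budget is only a knapsack constraint, so one may hope for a *fully polynomial-time approximation scheme* (FPTAS) for selection. We ask two questions:

1. Does such a scheme exist at least for workers who are all competent and almost alike?
2. With equal costs, does the optimal rule of hiring the top-ranked workers extend to confusion matrices? Section 7.3 of [17] leaves open how such workers should be compared, and suggests heuristic scores.

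An example shows where the difficulty lies. Four workers of quality 0.7 have a JQ of 78.4%. With qualities 0.71, 0.71, 0.69 and 0.69, the average is unchanged but the JQ is about 78.8%, because BV uses the small differences to break ties. We show that the gain from breaking ties among $n$ workers can encode a Boolean formula with $\Omega(n^2)$ clauses, using only $O(n)$ bits of precision.

Under the Exponential Time Hypothesis (ETH), this answers the first question negatively and gives the exact order of the exponent in the running time. The result applies, for instance, to qualities in $[0.70,0.71]$ and costs in $[1,1.01]$. A separate reduction answers the second question negatively for all efficiently computable rankings, unless P = NP. Table 1 summarizes the results.

**Table 1: Finding a jury within additive error $\epsilon$**

| Workers | Costs | Complexity |
|---|---|---|
| one quality each | equal | solved by sorting [17] |
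| qualities at least a fixed $q>1/2$ | arbitrary | $(1/\epsilon)^{O(\log(1/\epsilon))}$ (Theorem 1) |
| qualities in $[q,q+\delta]$ | in $[1,1+\delta]$ | $(1/\epsilon)^{\Omega(\log(1/\epsilon))}$ under ETH (Theorem 2) |
| $2\times2$ confusion matrices | equal | NP-hard for $\epsilon=N^{-5}$ (Theorem 3) |

Section 2 gives the model and the main theorem. Sections 3–5 prove it through three reductions. Section 6 treats confusion matrices, Section 7 discusses related works, and Section 8 concludes.

## 2. DATA MODEL & PROBLEM DEFINITION

### 2.1 Data Model

A task has an unknown answer $\mathbf t\in\{0,1\}$, with prior $1/2$ for each value. There are $N$ workers. Worker $i$ has a rational cost $c_i$ and a rational *quality* $q_i$, the probability that her vote equals $\mathbf t$. Votes are independent given $\mathbf t$.

For a jury $J$, let $P_t(V)$ be the probability of the voting $V\in\{0,1\}^J$ given $\mathbf t=t$. BV returns the likelier answer, so

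$$JQ(J)=\tfrac12\sum_V\max\{P_0(V),P_1(V)\}. \tag{1}$$

We use two facts from [17, Corollary 1, Lemmas 2 and 4]. No strategy is more accurate than BV. Adding a worker never decreases JQ, and this also holds for confusion matrices.

### 2.2 Problem Definition

A jury is *feasible* if its total cost is at most the budget $B$. It is *$\epsilon$-optimal* if it is feasible and no feasible jury has a JQ larger by more than $\epsilon$. Since $JQ\ge1/2$, additive and relative errors agree within a factor of two. We write $|I|$ for the encoding length of an instance $I$.

We first record a simple upper bound.

**THEOREM 1.** *Fix $q>1/2$. If all qualities are at least $q$, an $\epsilon$-optimal jury can be found in time $(1/\epsilon)^{O(\log(1/\epsilon))}\cdot|I|^{O(1)}$.*

**PROOF.** Let $n_0=\lceil\ln(2/\epsilon)/(2(q-1/2)^2)\rceil$. By Hoeffding's inequality, the majority of any $n_0$ workers errs with probability at most $\epsilon/2$. Hence some jury of size at most $n_0$ is $\epsilon/2$-optimal.

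Divide the qualities into buckets of width $\epsilon/(2n_0)$. In each bucket, replace the members of this jury by equally many cheapest workers. The jury stays feasible. By coupling the votes, the accuracy of any fixed strategy changes by at most $\epsilon/2$, and so does JQ. It therefore suffices to enumerate the $(O(n_0/\epsilon))^{n_0}$ vectors of bucket counts and evaluate (1) for each. □

**DEFINITION 1.** *An instance is $(q,\delta)$-narrow if all qualities lie in $[q,q+\delta]$ and all costs lie in $[1,1+\delta]$.*

By the sparsification lemma [10], ETH implies that 3-SAT with $m$ clauses cannot be decided in time $O(2^{\vartheta_0m})$, for some constant $\vartheta_0>0$. Our main result is the following.

**THEOREM 2.** *Fix rationals $q,\delta$ with $1/2<q<q+\delta<1$, and assume ETH. There is $\vartheta>0$ such that no deterministic algorithm, given $\epsilon$ and a $(q,\delta)$-narrow instance $I$, finds an $\epsilon$-optimal jury in time*

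$$|I|^{O(1)}\cdot(|I|/\epsilon)^{\vartheta\,(n+\log(1/\epsilon))},$$

*where $n=\lfloor B\rfloor$ bounds the jury size.*

In particular, narrow instances have no FPTAS under ETH, and the exponent in Theorem 1 is optimal up to a constant factor. So is the exponent of trying all $N^{O(n)}$ juries.

The proof turns a formula with $m$ clauses into $O(k)$ choices from lists of size $2^{O(k)}$, where $k=\Theta(\sqrt m)$. It then tests all these choices with one sum of $O(k)$ randomly signed numbers, each of $O(k)$ bits. Finally, it realizes this sum as the tie-breaking gain of a jury. Throughout, we assume that $m$ is sufficiently large.

## 3. FROM FORMULAS TO EDGE LABELS

**DEFINITION 2.** *Let $k=r^2$ and $d=2r$, and let $p$ be a prime with $3k<p\le6k$. A labeling instance of order $r$ consists of:*

- *a bipartite multigraph with $p$ vertices on each side, given as the union of $d$ perfect matchings called colors;*
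- *a nonempty list $L_i\subseteq\{0,\dots,2^r-1\}^d$ for every vertex $i$.*

*A choice picks $y_i\in L_i$ for every $i$. It agrees on an edge $ii'$ of color $a$ if $y_i(a)=y_{i'}(a)$, and it is consistent if it agrees on all edges. We require that each color has an edge on which every choice agrees.*

**LEMMA 1.** *A 3-SAT formula with $m$ clauses can be converted, in time $2^{O(\sqrt m)}$, into a labeling instance of order $r=\Theta(m^{1/4})$ that has a consistent choice if and only if the formula is satisfiable.*

The idea is to send each variable's value to its clauses through a network in which no edge carries more than $r$ bits.

**PROOF.** Replace each variable by a cycle of equivalent copies, so that every variable occurs at most three times. This increases the size by a constant factor. Let $m$ now bound the numbers of both variables and clauses.

Take the least multiple $r$ of 3 with $r^4\ge3m$. Split the variables into $k$ groups of size at most $k/3$, indexed by $[r]^2$, and split the clauses likewise. The occurrences of variables in clauses form a bipartite multigraph on the groups, of maximum degree at most $k$. By König's edge-coloring theorem, we can give each occurrence a tag in $[r]^2$ so that occurrences sharing a group have different tags.

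Build five layers $0,\dots,4$, each a copy of $[r]^2$. Between layers 0 and 1, and between 3 and 4, join the vertices with equal first coordinate. Between layers 1 and 2, and between 2 and 3, join those with equal second coordinate. An occurrence with variable group $u$, clause group $v$ and tag $t$ follows the path

$$(u_1,u_2),\ (u_1,t_2),\ (t_1,t_2),\ (v_1,t_2),\ (v_1,v_2).$$

The occurrence is determined by $(u,t)$, and also by $(v,t)$. Every edge of the path fixes three of the four coordinates of one of these pairs. Hence an edge carries at most $r$ occurrences.

The label of an edge has one bit for each occurrence that it carries, and its other bits are 0. The list of a vertex contains all tuples of incident labels that meet the following condition:

- in layer 0, bits belonging to the same variable are equal;
- in layers 1–3, each passing occurrence has the same bit on both of its edges;
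- in layer 4, the bits satisfy all clauses of the group.

These lists are nonempty, and a consistent choice exists exactly when the formula is satisfiable.

The graph is bipartite, with sides of size $3k$ and $2k$, and its degrees are at most $d$. Pad both sides to $p-1$ vertices and add edges until the graph is $d$-regular. Then add one more pair of vertices joined by $d$ parallel edges. The lists force label 0 on all added edges. A second application of König's theorem splits the graph into $d$ perfect matchings, each containing one of these parallel edges. Every list has at most $2^{rd}=4^k$ entries. □

## 4. FROM EDGE LABELS TO SIGNED SUMS

For a real vector $x$, let

$$\Phi(x)=\mathbb E\Big|\sum_j\xi_jx_j\Big|,$$

where the $\xi_j$ are independent uniform signs. Section 4.1 expresses $\Phi$ through Fourier coefficients. Section 4.2 suppresses the coefficients that we do not need, and Section 4.3 uses the remaining ones to test consistency.

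### 4.1 A Fourier Formula

**LEMMA 2.** *Let $x_1,\dots,x_s\in[0,1)$ be multiples of $1/Q$, and let $R\ge2s$ be a power of two. Let $x$ consist of these numbers together with the* ruler *$\frac12,\frac12,1,2,4,\dots,\frac R4$. Then*

$$R\,\Phi(x)=\frac{R^2}4+\sum_{i=1}^sx_i^2+\sum_{f\in\mathbb Z_Q\setminus\{0\}}\lambda_f\Big(1-\prod_{i=1}^s\cos(2\pi fx_i)\Big), \tag{2}$$

*where $\lambda_f=1/(2Q^2\sin^2(\pi f/Q))$ and $\sum_f\lambda_f\le1/6$.*

**PROOF.** The signed sum $Y$ of the ruler has mass $1/R$ at every integer in $(-R/2,R/2)$, and mass $1/(2R)$ at each of $\pm R/2$. Write $\{u\}$ for the fractional part of $u$. For $|u|\le R/2$,

$$R\,\mathbb E|Y+u|=R^2/4+u^2+\{u\}(1-\{u\}).$$

Indeed, both sides are even and piecewise linear, their slopes jump by 2 at each interior integer, and they agree at $R/2$.

Now substitute $u=\sum_{i\le s}\xi_ix_i$ and take expectations, using

$$\{u\}(1-\{u\})=\sum_{f\in\mathbb Z\setminus\{0\}}\frac{1-\cos(2\pi fu)}{2\pi^2f^2}.$$

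The coefficients of this series sum to $1/6$. Grouping its terms modulo $Q$ gives (2), because $\sum_{j\in\mathbb Z}(f+jQ)^{-2}=\pi^2/(Q^2\sin^2(\pi f/Q))$. □

### 4.2 Filtering the Frequencies

Let $p_0=p$. For each color $a\in[d]$, choose a prime $p_a$ between $2^{8r+a}$ and $2^{8r+a+1}$. Define

$$Q=p_0p_1\cdots p_d=2^{O(k)},\qquad f_0=\frac Qp,\qquad f_a=\frac{p_a-1}2\cdot\frac Q{p_a}.$$

The Chinese remainder theorem gives two facts.

1. Every $f\in\mathbb Z_Q$ is uniquely $lf_0+\sum_{a=1}^ds_af_a$, with $l\in\mathbb Z_p$ and $s\in\prod_{a=1}^d\mathbb Z_{p_a}$.
2. For any integers $z_0,\dots,z_d$, a unique multiple $x\in[0,1)$ of $1/Q$ satisfies $f_ax\equiv z_a/p_a\pmod1$ for $a=0,\dots,d$. We call the $z_a$ its *coordinates*.

Let $\mathbf e_a$ be the $a$-th unit vector. Call $s$ *stray* if it is not among $0,\pm\mathbf e_1,\dots,\pm\mathbf e_d$.

**LEMMA 3.** *In time $2^{O(k)}$ one can compute a rational $W\ge2^{-O(k)}$ and a multiset of $O(k)$ numbers with coordinate $z_0=0$, called the* filter*, with the following property. The product $w(s)$ of $\cos(2\pi fx)$ over the filter, which depends only on the part $s$ of $f$, satisfies*

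$$W\le w(\mathbf e_a)\le3W\ \text{ for all }a,\qquad 0\le w(s)\le4^{1-p}Q^{-2}2^{-9r}\,W\ \text{ for stray }s.$$

**PROOF.** For $u\in\mathbb Z^d$, consider adding two copies of the number with coordinates $z_0=0$ and $z_a=u_a(p_a+1)/2$. This *step* multiplies $w(s)$ by

$$\psi_u(s)=\cos^2\Big(\pi\sum_as_au_a/p_a\Big).$$

Let the $u_a$ be independent and uniform among the integers with $|u_a|\le p_a/4$. Then

$$\mathbb E\,\psi_u(s)=\tfrac12+\tfrac12\prod_a\mathbb E\cos(2\pi s_au_a/p_a).$$

Summing a geometric series shows that a factor with $s_a\ne0$ has absolute value at most $(2+o(1))/(p_a|\sin(\pi s_a/p_a)|)$. This is at most $2/\pi+o(1)$ for $s_a=\pm1$, and at most $1/\pi+o(1)$ otherwise. A stray $s$ has either two nonzero entries or an entry outside $\{0,\pm1\}$, so $\mathbb E\,\psi_u(s)\le0.75$.

On the other hand, the average of $\sec^2$ over $[-\pi/4,\pi/4]$ is $4/\pi$. Hence $\mathbb E[1/\psi_u(\mathbf e_a)]=4/\pi+o(1)\le1/0.78$.

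Let $w_j$ be the product after $j$ steps, and define the potential

$$\Pi_j=\sum_{s\text{ stray}}\frac{w_j(s)}{0.75^j}+\sum_{a=1}^d\frac{0.78^j}{w_j(\mathbf e_a)}.$$

We have $\Pi_0\le Q$, and a random step does not increase the potential in expectation. By trying every $u$, we find a step that increases it by at most 1. This slack allows us to compute with finite precision.

After $M\le Q$ steps we have $\Pi_M\le2Q$. Thus $w_M(s)\le2Q\cdot0.75^M$ for stray $s$, while $w_M(\mathbf e_a)\ge W:=0.78^M/(2Q)$. Some $M=O(k)$ gives the required ratio.

It remains to bring each $w(\mathbf e_a)$ down to at most $3W$. Take a further step with $u_a=\lfloor p_a/4\rfloor$ in the coordinates where $w(\mathbf e_a)$ is too large, and $u_a=0$ elsewhere. Any threshold between $2W$ and $3W$ will do for "too large", so approximate comparisons suffice. The step multiplies these values by factors in $[1/2,2/3]$, leaves the other $w(\mathbf e_a)$ unchanged, and increases no $w(s)$. After $O(\log(1/W))=O(k)$ such steps we are done. □

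### 4.3 Testing All Edges

**LEMMA 4.** *Given a labeling instance of order $r$, one can compute in time $2^{O(k)}$ lists $X_1,\dots,X_g$, with $g=O(k)$, and a price $\mathrm{pr}_j(x)$ for each $x\in X_j$, such that:*

1. *all entries and prices are integers in $[0,2^{O(k)}]$;*
2. *the entries of the first $2p$ lists are indexed by those of the lists $L_i$, and the other lists are singletons;*
3. *the* net value *$\Phi(x)-\sum_j\mathrm{pr}_j(x_j)$ of every consistent choice exceeds that of every inconsistent choice by at least 1.*

The idea is to place both ends of an edge at the same angle, and let their labels move them slightly in opposite directions. The first-order effects cancel when the labels agree. Prices remove all contributions that depend on a single vertex, and what remains is a penalty for disagreement.

**PROOF.** *Construction.* Number the edges of each color by $0,\dots,p-1$, and let $\nu_a(i)$ be the number of the edge of color $a$ at vertex $i$. Let $\sigma_i=1$ on one side of the graph and $\sigma_i=-1$ on the other. Put $\eta=2^{-4r}$. Represent $y_i\in L_i$ by the number $x_i$ with coordinates

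$$z_0=1,\qquad z_a=\big\lfloor p_a\big(\nu_a(i)/p+\sigma_i\eta\,y_i(a)\big)\big\rfloor.$$

Add the filter and a ruler with $R=O(k)$ as singleton lists, so that (2) applies. We scale to integers at the end.

*The useful frequencies.* Let $\phi_j=2\pi j/p$. Since $p$ is odd, $|\cos\phi_j|\ge1/p$. Moreover,

$$\prod_{j\in\mathbb Z_p}\cos^2\phi_j=4^{1-p},$$

because $\cos\phi_j=\sin\phi_{2j}/(2\sin\phi_j)$ for $j\ne0$, and doubling permutes the nonzero residues.

At the frequency $f=lf_0+f_a$, modulo $2\pi$,

$$2\pi fx_i=\phi_{l+\nu_a(i)}+2\pi\sigma_i\eta\,y_i(a)+O(2^{-8r}).$$

The displacement from $\phi_{l+\nu_a(i)}$ is $O(2^{-3r})$, which is much smaller than $1/p$. We may therefore write

$$\cos(2\pi fx_i)=\cos\phi_{l+\nu_a(i)}\cdot\exp(-v_i^{a,l}),$$

where $v_i^{a,l}$ depends on the choice only through $y_i$. Taylor's theorem gives

$$v_i^{a,l}=2\pi\eta\,\sigma_iy_i(a)\tan\phi_{l+\nu_a(i)}+O(p^22^{-6r}).$$

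Let $D_{a,j}$ be the sum of $\sigma_iy_i(a)$ over the two ends of edge $j$ of color $a$. This is the difference of their labels. Every edge number occurs at exactly two vertices, so the product of $\cos(2\pi fx_i)$ over the vertices is $4^{1-p}\exp(-\Delta_{a,l})$, where

$$\Delta_{a,l}=\sum_iv_i^{a,l}=2\pi\eta\sum_{j\in\mathbb Z_p}D_{a,j}\tan\phi_{l+j}+O(p^32^{-6r}). \tag{3}$$

For large $r$, every $|v_i^{a,l}|$ and $|\Delta_{a,l}|$ is at most 1, and the error term in (3) is at most $2^{-5r}$ in absolute value.

*Detecting a disagreement.* For a consistent choice, (3) gives $|\Delta_{a,l}|\le2^{-5r}$ for all $a,l$.

To treat the other choices, use the identity $\tan u\tan u'=(\tan u-\tan u')/\tan(u-u')-1$. It gives $\sum_l\tan\phi_{l+j}\tan\phi_{l+j'}=-p$ for $j\ne j'$. Since $\sum_j\tan\phi_j=0$, it follows that $\sum_l\tan^2\phi_l=p(p-1)$. Hence

$$\sum_l\Big(\sum_jD_{a,j}\tan\phi_{l+j}\Big)^2=p\sum_{j<j'}(D_{a,j}-D_{a,j'})^2. \tag{4}$$

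If the choice is inconsistent, some $D_{a,j}$ is a nonzero integer. By Definition 2, another $D_{a,j'}$ of the same color is zero. Thus (4) is at least $p$, and one of its $p$ inner sums has absolute value at least 1. By (3), $|\Delta_{a,l}|\ge2^{-4r}$ for this $a$ and $l$.

*Prices.* Define

$$\mu=4^{1-p}Q^{-2}W,\qquad\gamma=2^{-9r}\mu,\qquad\mu_{a,l}=2\cdot4^{1-p}\,\lambda_{lf_0+f_a}\,w(\mathbf e_a).$$

The number $(lf_0+f_a)/Q=l/p+1/2-1/(2p_a)$ is at distance at least $1/(4p)$ from the integers. Therefore $\mu\le\mu_{a,l}\le12p^2\mu$. Also, $\sum_{a,l}\mu_{a,l}\le1/6$.

Consider the products in (2). Those with $s=0$ do not depend on the choice. Those with stray $s$ contribute at most $\gamma$ in total, in absolute value, by Lemma 3. Those with $s=\pm\mathbf e_a$ contribute $-\sum_{a,l}\mu_{a,l}\exp(-\Delta_{a,l})$. Put

$$\mathrm{pr}_i^*=x_i^2+\sum_{a,l}\mu_{a,l}v_i^{a,l},\qquad \mathrm{pen}=\sum_{a,l}\mu_{a,l}\big(\exp(-\Delta_{a,l})-1+\Delta_{a,l}\big).$$

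Then $\mathrm{pr}_i^*$ depends only on $y_i$, and for a constant $K$ independent of the choice,

$$\Big|R\,\Phi(x)-\sum_i\mathrm{pr}_i^*-K+\mathrm{pen}\Big|\le\gamma. \tag{5}$$

For $|\Delta|\le1$ we have $\Delta^2/3\le e^{-\Delta}-1+\Delta\le\Delta^2$. A consistent choice thus has $\mathrm{pen}\le12dp^3\mu2^{-10r}\le\gamma$. An inconsistent choice has $\mathrm{pen}\ge\mu2^{-8r}/3\ge10\gamma$.

Finally, take a multiple $A=2^{O(k)}$ of $2Q$ such that $\Gamma:=A\gamma/R\ge g$, and multiply all entries by $A$. Give each vertex entry a nonnegative integer price within 1 of $A(\mathrm{pr}_i^*+1)/R$, and give the singletons price 0. By (5), up to a common additive constant, the net value is at least $-3\Gamma$ for consistent choices and at most $-8\Gamma$ for inconsistent ones. □

## 5. FROM SIGNED SUMS TO JURIES

### 5.1 JQ of Nearly Identical Workers

Let $n=2h\ge8$. Give each worker a quality $q+\kappa z_i\le1$, where $z_i\ge0$ is her *offset* and $\kappa>0$ is small. For a jury of size $n$, define

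$$\Psi(J)=\sum_{i\in J}z_i+\mathbb E\Big|\sum_{i\in J}\xi_iz_i\Big|,$$

where $\xi$ is now uniform among the *balanced* sign vectors, those with $\sum_i\xi_i=0$. Equivalently, split the jury at random into two halves of equal size. Then $\Psi$ is twice the expected total offset of the heavier half. For a jury of size $n-1$, define $\Psi(J)=\frac n{n-1}\sum_{i\in J}z_i$.

**LEMMA 5.** *Let $\beta=\frac14\binom nh(q(1-q))^{h-1}$, and let $JQ_0$ be the JQ of $n-1$ workers of quality $q$. If $|J|\in\{n-1,n\}$ and $s:=\kappa\sum_{i\in J}z_i<(q-\frac12)(1-q)^n$, then*

$$|JQ(J)-JQ_0-\beta\kappa\Psi(J)|\le2^ns^2.$$

**PROOF.** At $\kappa=0$, an untied voting has $|P_0(V)-P_1(V)|\ge(2q-1)(1-q)^n$. The offsets change each probability by at most $s$, so BV still follows the majority on untied votings. Hence

$$JQ(J)=\mathrm{Maj}(J)+\tfrac14\sum_{V\text{ tied}}|P_0(V)-P_1(V)|,$$

where $\mathrm{Maj}$ is the accuracy of majority voting with fair tie-breaking.

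Each $P_t(V)$ is multilinear in the numbers $\kappa z_i$, with coefficients of absolute value at most 1. Its terms of degree two or more total at most $s^2$ in absolute value. Dropping them changes the expression above by at most $2^ns^2$, so it remains to compute the first-order terms.

Among $n-1$ workers of quality $q$, a given worker is pivotal with probability $\binom{n-2}{h-1}(q(1-q))^{h-1}=\frac n{n-1}\beta$. This proves the claim for size $n-1$.

For size $n$, fair tie-breaking is equivalent to deleting a uniformly random vote. To first order, therefore, $\mathrm{Maj}(J)=JQ_0+\beta\kappa\sum_iz_i$. For a tied voting with $\xi_i=1-2v_i$, the first-order value of $P_0(V)-P_1(V)$ is $(q(1-q))^{h-1}\kappa\sum_i\xi_iz_i$. Summing over the $\binom nh$ tied votings completes the proof. □

### 5.2 Proof of Theorem 2

We must force the jury to take one entry from each list, and turn balanced signs into independent ones. Pairs of workers with geometrically growing offsets serve both purposes.

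**PROOF.** Apply Lemmas 1 and 4 to a formula. Let $U=2^{O(k)}$ be an integer bound on all list entries, and put

$$n=2g+2,\qquad h=g+1,\qquad G=8gU+4,\qquad D=10n2^gG.$$

*Workers.* The pool contains:

- two *leaders*, each with offset $D$;
- for each $j\in[g]$, a *partner* with offset $2^{j-1}G$;
- for each $j\in[g]$ and $x\in X_j$, a *candidate* $(j,x)$ with offset $2^{j-1}G+x$.

A jury is *proper* if it consists of both leaders, all partners, and one candidate $(j,x_j)$ for each $j$. Its *base offsets* are obtained by setting all $x_j$ to zero. Let $\Psi_0$ be the value of $\Psi$ on the base offsets, and let $Z(\xi)$ be their signed sum.

The base offsets form $g+1$ equal pairs, and the value of each pair exceeds the sum of the values of all smaller pairs. So $Z(\xi)=0$ exactly when each pair receives opposite signs. There are $2^{g+1}$ such vectors, all balanced, and among them the candidates' signs are independent and uniform. For every other $\xi$, we have $|Z(\xi)|\ge G>\sum_jx_j$.

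It follows that a proper jury satisfies

$$\binom nh(\Psi(J)-\Psi_0)=\sum_j\omega_jx_j+2^{g+1}\Phi(x),\qquad \omega_j=\sum_{\xi\text{ balanced}}\big(1+\xi_j\operatorname{sgn}Z(\xi)\big).$$

Here $\xi_j$ is the sign of the $j$-th candidate and $\operatorname{sgn}0=0$. The $\omega_j$ are nonnegative integers, computable in time $2^{O(k)}$. Define the integer *charge* $\chi_j(x)=\omega_jx+2^{g+1}\mathrm{pr}_j(x)$. Then

$$\binom nh(\Psi(J)-\Psi_0)=\sum_j\chi_j(x_j)+2^{g+1}\Big(\Phi(x)-\sum_j\mathrm{pr}_j(x_j)\Big). \tag{6}$$

*Costs.* Let $C=1+\sum_j\max_x\chi_j(x)$ and $\tau=\delta/((g+1)2^gC)$. Leaders and partners cost 1. Candidate $(j,x)$ costs

$$1+\tau\big(2^gC+2^{j-1}C+\chi_j(x)\big),$$

which is at most $1+\delta$. For each integer $0\le b<C$, let $I_b$ be the instance with budget

$$B=n+\tau\big(g2^gC+(2^g-1)C+b\big)<n+1.$$

Every feasible jury has at most $n$ members. Suppose that it has exactly $n$. The budget allows at most $g$ candidates, so it contains both leaders, all partners and exactly $g$ candidates. The budget also forces the candidates' *levels* $2^{j-1}$ to sum to at most $2^g-1$.

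A sum of $g$ powers of two that includes a repetition has fewer than $g$ ones in binary. Thus the levels sum to $2^g-1$ exactly when the jury is proper. A proper jury is feasible exactly when its total charge is at most $b$.

*Comparing juries.* Suppose that the formula is satisfiable. Let $J^*$ be the proper jury of a consistent choice, and let $b$ be its total charge. Since $\Psi$ is nondecreasing in the offsets, $\Psi(J^*)\ge\Psi_0$. We compare $J^*$ with three kinds of juries in $I_b$.

(1) *A feasible proper jury whose choice is inconsistent.* Its charge is at most $b$, and its net value is smaller than that of $J^*$ by at least 1. By (6), $\Psi(J)\le\Psi(J^*)-2^{-n}$.

(2) *A feasible jury of size $n$ that is not proper.* Let $u$ be the vector of its candidates' levels, and let $u^*=(2^{g-1},\dots,2,1)$. The sum of the $i$ largest entries of $u$ is below $2^g$ and has at most $i$ ones in binary. It is therefore at most the sum of the $i$ largest entries of $u^*$, for every $i$.

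By a standard property of weak majorization [14], this implies that $u\le u'$ coordinatewise for some convex combination $u'$ of permutations of $u^*$. The entries of $u'-u$ sum to at least 1. Since $\Psi$ is convex and symmetric in the offsets, its value with candidate offsets $Gu'$ is at most $\Psi_0$.

A given candidate shares a half with both leaders with probability $\frac{(h-1)(h-2)}{(n-1)(n-2)}\ge\frac18$, and that half is then the heavier one. Lowering the offsets from $Gu'$ to $Gu$ thus lowers $\Psi$ by at least $G/4$. Restoring the entries $x$ raises it by at most $2gU$. Hence $\Psi(J)\le\Psi_0-1$.

(3) *Any jury of size $n-1$.* Its offsets sum to at most $2.1D$, so $\Psi(J)\le2.4D$. In a proper jury the leaders share a half with probability $\frac{h-1}{n-1}\ge\frac37$, so $\Psi_0\ge2.8D$. Again $\Psi(J)\le\Psi_0-1$.

*Precision.* Choose $\kappa$ to be the largest power of two satisfying

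$$\kappa D\le\delta,\qquad\kappa nD<(q-\tfrac12)(1-q)^n,\qquad2^{n+1}(\kappa nD)^2\le\beta\kappa2^{-n-1},$$

and put $\epsilon=\beta\kappa2^{-n-2}$. Both $\kappa$ and $\epsilon$ are at least $2^{-O(k)}$, and every $I_b$ is $(q,\delta)$-narrow.

By Lemma 5, each jury of the three kinds has JQ at most $JQ(J^*)-2\epsilon$. So does every jury with fewer than $n-1$ members, since adding workers cannot decrease JQ. Therefore every $\epsilon$-optimal jury of this $I_b$ is proper and describes a consistent choice.

*Running time.* Run a selection algorithm on all the instances $I_b$, and accept if one of the outputs describes a consistent choice. This decides the formula. There are $2^{O(k)}$ instances, each constructed in time $2^{O(k)}$, and both $n$ and $\log(1/\epsilon)$ are $O(k)$.

An algorithm with the running time in the theorem would thus decide 3-SAT in time $2^{O(\vartheta k^2)+O(k)}=2^{O(\vartheta m)+O(\sqrt m)}$. The constant in the first term depends only on $q$ and $\delta$. For small enough $\vartheta$, this contradicts ETH. □

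## 6. EXTENSION TO CONFUSION MATRICES

A worker with a $2\times2$ *confusion matrix* may have different accuracies for $\mathbf t=0$ and $\mathbf t=1$. Formula (1) still applies. We now show that this freedom makes selection hard without any variation in costs. The symbols introduced in this section are local to it.

**THEOREM 3.** *For $N$ workers with rational $2\times2$ confusion matrices, unit costs and prior $1/2$, finding an $N^{-5}$-optimal jury is NP-hard.*

Unless P = NP, there is consequently no FPTAS in this model. Nor is there a polynomial-time computable ranking whose top workers are always $N^{-5}$-optimal, even if the ranking may depend on the whole pool and the budget.

The idea is to use indispensable *background* workers to make JQ the expectation of a prescribed convex function of the other workers' likelihood ratio. We take a parabola with one small dent for each edge of a graph.

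**PROOF.** We reduce from Independent Set. Take a graph on $[m]$ with at least one edge, where $m$ is large, and a target size $2\le k\le m$. Put

$$s_v=4m^3+2mv^2+v,\qquad T=8m^4,\qquad\sigma=m^{-13},\qquad\kappa=m^{-100}.$$

For $u\ne v$, the sum $s_u+s_v$ determines $u+v$ and $u^2+v^2$, and hence the pair. It also exceeds every single value, since $4m^3<s_v\le7m^3$. Call $s_u+s_v$ an *edge sum* if $uv$ is an edge.

*Vertex workers.* Given $\mathbf t=1$, worker $v$ votes 0 with probability $\rho_v=\sigma/(s_v^2+\sigma)$. Given $\mathbf t=0$, she does so with probability $(1+\kappa s_v)\rho_v$. Her likelihood ratio $P_0/P_1$ is then $1+\kappa X_v$, where $X_v=s_v$ for vote 0 and $X_v=-\sigma/s_v$ for vote 1.

All expectations below are conditional on $\mathbf t=1$. We have $\mathbb EX_v=0$ and $\mathbb EX_v^2=\sigma$. For $S\subseteq[m]$, define $Y_S$ by

$$1+\kappa Y_S=\prod_{v\in S}(1+\kappa X_v).$$

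Then $\mathbb EY_S=0$, and $\mathbb EY_S^2$ depends only on $|S|$. Moreover, $Y_S$ is within $\kappa T^2+\sigma\le1/4$ of the sum of $s_v$ over the members who vote 0. In particular, $|Y_S|\le T$.

*The convex function.* Let $b(y)$ be 1 within distance $1/4$ of an edge sum, and 0 at distance at least $1/2$ from all edge sums. Join these values by two quadratic pieces of equal length, so that $b$ is continuously differentiable, $0\le b\le1$, and $|b''|\le64$ on every piece. Put $F(y)=y^2-b(y)/64$, so that $1\le F''\le3$ on every piece.

If $S$ is independent, then $b(Y_S)\ne0$ requires at least three votes for 0. Hence $\mathbb E\,b(Y_S)\le(\sum_v\rho_v)^3\le\sigma^3$. If $S$ contains an edge $uv$, then

$$\mathbb E\,b(Y_S)\ge\tfrac12\rho_u\rho_v\ge\sigma^2/(5000m^{12})\ge200\sigma^3.$$

Let $\tilde F$ be the piecewise linear interpolation of $F$ on $[-T,T]$ with mesh $\sigma^2$. Its error is at most $\sigma^4$. Among sets of size $k$, an independent set therefore has a larger value of $\mathbb E\tilde F(Y_S)$ than a non-independent one, by at least $\sigma^3$.

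Let $y_1,\dots,y_M$ be the interior grid points, where $M=16m^{30}-1$. On $[-T,T]$,

$$\tilde F(y)=(\text{an affine function of }y)+\sum_{j=1}^Ma_j\max\{y,y_j\},$$

with rational slope jumps $a_j\in[\sigma^2,3\sigma^2]$.

*Background workers.* For $j\in[M]$, background worker $j$ votes 1 with odds $o_j=a_j/(100T)$ given $\mathbf t=0$, and with odds $o_j'=2(1+\kappa y_j)o_j$ given $\mathbf t=1$. Let

$$C_0=\prod_j(1+o_j)^{-1},\qquad C_1=\prod_j(1+o_j')^{-1}.$$

Since $\sum_jo_j\le0.06$, we have $C_0>1/2$ and $1<C_0/C_1<1.2$. One last background worker always votes 0 given $\mathbf t=0$, and votes 0 with probability $C_0/(2C_1)$ given $\mathbf t=1$. All costs are 1, and the budget is $M+1+k$.

Let $\mathcal B$ be the set of background workers, and let $V$ range over their votings. By (1),

$$JQ(\mathcal B\cup S)=\tfrac12\sum_V\mathbb E\max\{P_0(V)(1+\kappa Y_S),\,P_1(V)\}. \tag{7}$$

If the last worker votes 1, then $P_0(V)=0$. Otherwise, let $H$ be the set of background workers voting 1. Then

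$$\frac{P_1(V)}{P_0(V)}=2^{|H|-1}\prod_{j\in H}(1+\kappa y_j)=2^{|H|-1}\exp\big(O(m^{-66})\big). \tag{8}$$

Unless the last worker votes 0 and $|H|=1$, the same argument always attains the maximum in (7). That term does not depend on $S$, because $\mathbb EY_S=0$. For $H=\{j\}$, the expectation equals $C_0o_j(1+\kappa\,\mathbb E\max\{Y_S,y_j\})$. Hence

$$JQ(\mathcal B\cup S)=\text{constant}+\frac{C_0\kappa}{200T}\,\mathbb E\tilde F(Y_S).$$

Independent $k$-sets thus beat all other $k$-sets by at least $m^{-143}/3200$. This exceeds $N^{-5}$, since $N\ge m^{30}$.

*No background worker can be left out.* Delete one background worker. Every finite likelihood ratio of the remaining background is a ratio (8) multiplied by a factor $\varphi$. The factor is $(1+o_j')/(1+o_j)$ if worker $j$ is deleted, and $2C_1/C_0$ if the last worker is deleted.

Since $o_j=\Omega(m^{-30})$, in both cases $\ln\varphi$ lies in $(0,\ln2)$, at distance $\Omega(m^{-30})$ from both endpoints. No remaining ratio therefore lies in $[1-\kappa T,1+\kappa T]$. As in (7), even all the vertex workers together then add nothing to JQ.

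By monotonicity, a jury missing any background worker has JQ at most $JQ(\mathcal B)$. This is at most $JQ(\mathcal B\cup S)$ for a non-independent $k$-set $S$.

Consequently, if an independent $k$-set exists, every $N^{-5}$-optimal jury contains $\mathcal B$. Fill its unused places with arbitrary vertex workers. The jury remains $N^{-5}$-optimal, so its vertex workers form an independent $k$-set. Checking this property decides the instance. □

## 7. RELATED WORKS

**Jury Selection.** The closest work is [17], which builds on [3] and supplies our model and the monotonicity properties. Its hardness proof concerns exact comparisons of JQ values and does not exclude an FPTAS. Li and Liu [12] select workers using an objective derived from an analysis of the error rate. Cover [4] showed by example that the best pair of independent measurements need not consist of the two individually best ones. Theorem 3 gives an obstruction for all efficient selection procedures.

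**Evaluating a Jury.** JQ is an affine function of the total variation distance between two product distributions. Computing that distance is #P-complete in general [2], but it has a deterministic FPTAS [7]. Computing $\Phi$, known as the Khintchine constant, is #P-hard [9]. Krause and Guestrin [11] prove that value of information is #P-complete to compute in naive Bayes models, and deduce PP-hardness of subset selection. Our bounds do not come from the cost of evaluation: at the precision we use, each jury can be evaluated in time polynomial in $|I|/\epsilon$.

**Stochastic Knapsack.** Li and Deshpande [13] use Fourier expansions to optimize expected utilities of independent sums. De [5] obtains a scheme quasi-polynomial in $1/\epsilon$ for knapsack with Bernoulli sizes. Diakonikolas, Kane and Stewart [6] prove a $(1/\epsilon)^{\Omega(\log(1/\epsilon))}$ lower bound on the size of covers for sums of Bernoulli variables. A cover bound limits algorithms that enumerate the cover, whereas Theorem 2 applies to all algorithms, conditionally on ETH.

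**Reduction Techniques.** Several ingredients are borrowed. Blocks of about $\sqrt m$ variables are a familiar route to quasi-polynomial lower bounds, as in [1]. Lemma 1 follows the approach of embedding a formula in a routing graph [15], with intermediate destinations as in Valiant's scheme [16]. Enforcing an equality by playing a product against a linear term appears, for example, in [8]. Lemma 3 uses the method of conditional expectations. The main new step is Lemma 4, which tests $\Theta(k^2)$ bits for equality using $O(k)$ numbers of $O(k)$ bits each. This is what makes the exponent tight.

## 8. CONCLUSIONS

Under ETH, approximate jury selection with qualities bounded away from $1/2$ has complexity $(1/\epsilon)^{\Theta(\log(1/\epsilon))}$, up to polynomial factors in the input size. The full difficulty is present when the workers are nearly identical in both quality and cost. With arbitrary binary confusion matrices, inverse-polynomial error is NP-hard to achieve even at equal costs.

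These are worst-case statements about small errors, and they are compatible with the good experimental performance of the heuristic in [17]. The proof of Theorem 3 uses very asymmetric workers. We leave open whether equal costs permit an FPTAS when all confusion matrices are nearly symmetric.
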